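# The price of impatience in impulse control with random observation and execution delay: application to sediment replenishment

Claude

*Autonomous unpublished manuscript*

Short title: The price of impatience in sediment replenishment

**Abstract**

Sediment replenishment policies have been computed from a discounted control problem and then assessed through their stationary behavior. We ask how much such a policy can lose in the long run. In the model of Yoshioka and Yaegashi, a store is eroded at a rate set by a finite Markov chain, observed at Poisson rate $\lambda$, and refilled after an exponential delay of rate $\mu$. Depletion costs one per unit time, and a refill has proportional cost $c>0$ and fixed cost $d>0$. We define the price of impatience as the supremum, over all such rivers, of the long-run cost of the discount-optimal policy divided by the least long-run cost. We prove that it is finite exactly when the discount rate satisfies $\delta(c+d)<1$. As $\delta\to0$, the ratio tends to one for each river, but its supremum does not. If $c\lambda\le1$, the supremum converges to $2+(\lambda^{-1}+\mu^{-1})/(c+d)$. For $c\lambda>1$ we obtain asymptotic upper and lower bounds that merge as the delay vanishes. Finiteness depends on the discontinuity of the depletion penalty: it fails at every discount rate for any nonzero continuous non-increasing penalty that vanishes at the full state.

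## 1. Introduction

This paper concerns the long-run performance of a decision-maker who discounts the future while managing a river. We begin with the origin of the question and then describe earlier work and our results.

Control at random intervention times [1, 2] and impulse control with execution delay [3] describe decision-makers who can neither watch nor act continuously. Yoshioka and Yaegashi [4] combined the two features in a model of sediment storage below a dam. They computed a policy from a discounted Hamilton–Jacobi–Bellman equation (HJBE), and examined it using a stationary Fokker–Planck equation. Their discount rate corresponds to a horizon of five days, and they reported very slow numerical convergence for smaller rates. The policy is thus optimized over days and assessed over an infinite period. The vanishing discount limit was treated formally for a single flow regime [4, 5], and an ergodic model driven by jumps was analyzed in [6]. These studies do not estimate the long-run loss of the discounted policy.

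For a fixed finite Markov decision process, discount-optimal policies are long-run optimal once the discount rate is small enough [7]. Quantitative versions bound the absolute loss by the discount rate times a mixing parameter [8], or times the span of the optimal bias function [9]. Both quantities are unbounded over rivers, because flow regimes can persist arbitrarily long. Moreover, an absolute bound says little when floods are rare and the optimal cost is itself small.

Relative losses from short-sightedness have been studied in other settings, and these studies are the closest to ours in spirit. Kleinberg and Oren [10] considered the worst cost ratio of a present-biased planner. Lin et al. [11] showed that the competitive ratio of receding horizon control need not approach one as the horizon grows. Li et al. [12] found that exponential discounting makes the price of anarchy infinite in a congestion game. We know of no earlier determination of the worst long-run ratio for discount-optimal impulse control.

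Our objective is to find this ratio for the model of [4], with regime-wise constant transport rates as in its application. We determine exactly when the ratio is bounded over all rivers. When $c\lambda\le1$, which covers the parameters used in [4], we also find the exact limit of its supremum as the discount rate vanishes. The upper bound starts from the standard identity between averaged discounted values and long-run costs (see, e.g., [13]), and uses a charging argument of the kind familiar from competitive analysis [14]. The new ingredients are a packing inequality in the transported sediment volume and rivers that attain the resulting bound in the limit.

Section 2 sets up the problem, and Section 3 states the results. Section 4 evaluates them for the parameters of [4], and Section 5 concludes. **Appendix A** proves the upper bounds, and **Appendices B** and **C** prove the lower bounds.

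## 2. Mathematical model

### 2.1 Dynamics without interventions

A *river* consists of an irreducible continuous-time Markov chain $\alpha$ on a finite set of regimes, an initial regime, and transport rates $S_i\ge0$ that are not all zero. The storage $X_t\in[0,1]$ and the cumulative transport capacity $y(t)$ are given by

$$\mathrm dX_t=-S_{\alpha_t}\chi_{\{X_t>0\}}\,\mathrm dt,\qquad y(t)=\int_0^tS_{\alpha_s}\,\mathrm ds, \tag{1}$$

where $\chi$ denotes an indicator.

### 2.2 Dynamics with interventions

We use two Poisson clocks, independent of each other and of $\alpha$. The observation clock has rate $\lambda>0$, and the execution clock has rate $\mu>0$. The state is $Z=(\alpha,X,w)$, where $w$ is $W$ (waiting) or $N$ (non-waiting).

When the observation clock rings and $w=N$, the decision-maker may *order*, which sets $w=W$. When the execution clock rings and $w=W$, a *delivery* supplies the amount $\eta=1-X_{t-}$ and sets $(X,w)=(1,N)$. By lack of memory, these are the dynamics of [4]. A policy may use the entire past $\mathcal F_t$ of the river and the clocks.

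### 2.3 Performance index and value function

Fix $c,d>0$. Up to time $T$, let $P_T$ be the time spent at $X=0$, $V_T$ the amount supplied, and $N_T$ the number of deliveries. The accumulated cost is

$$C_T=P_T+cV_T+dN_T. \tag{2}$$

Every delivery incurs the fixed cost, as in the HJBE of [4]. For $\delta>0$, the value function is

$$\Psi(z)=\inf\mathbb E^z\int_0^\infty e^{-\delta s}\,\mathrm dC_s. \tag{3}$$

The two unknowns of that HJBE are $\Phi(i,x)=\Psi(i,x,N)$ and $\hat\Phi(i,x)=\Psi(i,x,W)$.

Sampled at the rings, (3) is a discounted decision problem with a Borel state space, two actions, and bounded costs. In such a problem, any measurable minimizer in the Bellman equation is optimal [15]. Hence the feedback

$$\pi_\delta:\quad\text{order if and only if }\ \hat\Phi(\alpha_t,X_t)\le\Phi(\alpha_t,X_t) \tag{4}$$

is optimal. This is the policy (14) of [4]. We need no regularity of $\Phi$.

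### 2.4 Price of impatience

Start from a full, non-waiting store, and set

$$u(\pi)=\limsup_{T\to\infty}\frac{\mathbb E^\pi C_T}{T},\qquad u_\delta=u(\pi_\delta),\qquad u^*=\inf_\pi u(\pi). \tag{5}$$

We have $u^*>0$, because $y(T)\le1+V_T+P_T\max_iS_i$. For fixed $\lambda,\mu,c,d$, the *price of impatience* is

$$\rho(\delta)=\sup_{\text{rivers}}\frac{u_\delta}{u^*}. \tag{6}$$

## 3. Mathematical analysis

The results involve the constants

$$k=c+d,\quad \ell=\frac1\lambda+\frac1\mu,\quad L=k+\ell,\quad q=\frac{\lambda\mu}{(\lambda+\delta)(\mu+\delta)},\quad \varepsilon=\frac{\delta L}{\mu d}, \tag{7}$$

and the function

$$r(b)=\frac{L}{d+\min\{c,\,(c+b)/2\}}. \tag{8}$$

Here $k$ is the cost of a full load, and $\ell$ is the mean response time. Thus $L$ is the mean cost of repairing a depletion as quickly as possible when no order is pending.

### 3.1 Absolute loss

Our first estimate requires no information about the river.

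*Proposition 1*

*For every river and every $\delta>0$,*

$$0\le u_\delta-u^*\le\delta L. \tag{9}$$

*If $\delta k<1$, the upper bound improves to $1-q(1-\delta k)$.*

In particular, $u_\delta/u^*\to1$ for each river. Since $\pi_\delta$ uses only the states at observation times, $u^*$ is unchanged if policies are restricted to that information, as in [4].

The convergence is also uniform over rivers with all $S_i\ge s_0>0$. For these rivers, $s_0(T-P_T)\le V_T+1$ and $V_T\le N_T$. Hence $u^*\ge\min\{1,ks_0\}$, and

$$\frac{u_\delta}{u^*}\le1+\frac{\delta L}{\min\{1,ks_0\}}. \tag{10}$$

The hydraulic formula used in [4], however, gives zero transport at low discharge. The rest of this section allows such regimes.

### 3.2 Relative loss at a fixed discount rate

*Proposition 2*

*The price $\rho(\delta)$ is finite if and only if $\delta k<1$. In that case,*

$$\max\left\{\frac Lk,\ \frac{k}{L(1-\delta k)}\right\}\le\rho(\delta)\le\bigl(1+r(\lambda^{-1})+\varepsilon\bigr)\max\left\{1+\varepsilon,\ \frac1{q(1-\delta k)}\right\}. \tag{11}$$

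*The lower bound, and the divergence for $\delta k\ge1$, already hold for rivers with two regimes.*

Consequently, $\rho(\delta)$ has the exact order $(1-\delta k)^{-1}$ as $\delta\uparrow1/k$. At the other end, no positive discount rate brings it below $1+\ell/k$.

### 3.3 Relative loss under vanishing discount

The next proposition is our main result.

*Proposition 3*

*For all $\lambda,\mu,c,d>0$,*

$$1+r(\ell)\le\liminf_{\delta\to0}\rho(\delta)\le\limsup_{\delta\to0}\rho(\delta)\le1+r(\lambda^{-1}). \tag{12}$$

*In particular, if $c\lambda\le1$, then*

$$\lim_{\delta\to0}\rho(\delta)=2+\frac{\lambda^{-1}+\mu^{-1}}{c+d}. \tag{13}$$

The constant in (13) has the following meaning. In the extremal rivers, a patient decision-maker buys about one full load per large flood and almost never suffers depletion. The impatient one prefers small early refills, whose expected total cost is also about $k$. These refills carry the store through the flood with almost nothing left. The following calm period is too long for the next flood to matter to the discounted index, so no order is placed. A small flood then empties the store, at the further cost $k+\ell$. The ratio is $(2k+\ell)/k$.

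Some restriction on $c$ is necessary for (13). If $c>\ell$, the lower bound in (12) equals $3-2d/(L+d)$, which exceeds $2+\ell/k$. We do not determine the exact limit when $c\lambda>1$. The two bounds in (12) nevertheless merge as $\mu\to\infty$ for every $c$.

### 3.4 Role of the non-smooth penalty

The discontinuous penalty $\chi_{\{x=0\}}$ complicates the HJBE, but it is what keeps the price finite.

*Proposition 4*

*Replace $P_T$ in (2) by $\int_0^Tf(X_s)\,\mathrm ds$, where $f$ is continuous and non-increasing with $f(0)>f(1)=0$. Then $\rho(\delta)=\infty$ for every $\delta>0$, even over rivers with two regimes.*

## 4. Application

**Table 1** evaluates the results for the parameter values in [4], where $\lambda=1/7$ (1/day). The first row is the single-regime test case. The other rows use the costs of the river application with three delay intensities. The condition $c\lambda\le1$ holds throughout.

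**Table 1.** Worst-case quantities for the parameters of [4].

| $c$ | $d$ | $\mu$ | $\delta$ | Absolute bound $1-q(1-\delta k)$ | Two-regime lower bound $L/k$ | Limit (13) |
|---|---|---|---|---|---|---|
| 0.3 | 0.2 | 1 | 0.1 | 0.492 | 17.0 | 18.0 |
| 0.1 | 0.05 | 4 | 0.2 | 0.615 | 49.3 | 50.3 |
| 0.1 | 0.05 | 1 | 0.2 | 0.663 | 54.3 | 55.3 |
| 0.1 | 0.05 | 0.25 | 0.2 | 0.775 | 74.3 | 75.3 |

With the costs of the application, each additional day of mean delay raises the limiting price by $1/k\approx6.7$. An additional day between observations has the same effect.

These figures concern the worst river. They are not estimates of the loss in the river identified in [4], which we have not computed. That river spends about 79% of its time in regimes with no transport, so (10) does not apply to it. The proofs indicate that the discount horizon should be compared with the duration of such calm periods.

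## 5. Conclusions

We compared discounted sediment replenishment with the best long-run policy. The absolute loss is $O(\delta)$ uniformly over rivers, and the relative loss is uniformly bounded exactly when $\delta(c+d)<1$. The worst relative loss does not disappear with the discount rate. For $c\lambda\le1$, the limiting ratio is two plus the mean response time divided by the cost of a full load.

The exact limit for $c\lambda>1$ and the exact value of $\rho(\delta)$ for $0<\delta<1/k$ remain open. Our coupling uses the exponential law of the delay, so other delay laws would need an additional argument.

## Appendices

**Appendix A: Proofs of the upper bounds**

Set $\Delta=(1-q)/\delta+qk$, so that $\delta\Delta=1-q(1-\delta k)$.

*Lemma A1*

*(a) $\Phi(i,\cdot)$ is non-increasing.*

*(b) Let $z,z'$ be states with the same regime $i$. For any policy started at $z$, with first delivery time $\zeta\le\infty$,*

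$$\Psi(z)-\Psi(z')\le\mathbb E^z\int_{(0,\zeta]}e^{-\delta s}\,\mathrm dC_s. \tag{14}$$

*(c) For such states, $\Psi(z)-\Psi(z')\le L$. If $\delta k<1$, then $\Psi(z)-\Psi(z')\le\Delta\le\Phi(i,0)$.*

**(Proof of Lemma A1)**

Drive two stores by the same river and clocks. Suppose that both are non-waiting and that the first is at least as full as the second. By copying the orders of the second, the first remains at least as full and never pays more. This proves (a).

For (b), run the given policy from $z$ and $\pi_\delta$ from $z'$. The time $\zeta$ is a ring of the execution clock. Just after it, both stores are non-waiting and the first is full. Let the first copy the second from then on. This gives (14).

For (c), order at the first opportunity, unless already waiting. The integral in (14) is at most

$$\varphi(\zeta)=\delta^{-1}(1-e^{-\delta\zeta})+ke^{-\delta\zeta}\le\zeta+k.$$

Moreover, $\zeta\le\zeta_0$, where $\zeta_0$ is the first execution ring after the first observation ring. We have $\mathbb E\zeta_0=\ell$ and $\mathbb E\varphi(\zeta_0)=\Delta$, and $\varphi$ is increasing when $\delta k<1$. Both upper bounds follow. From $(i,0,N)$, every policy has $\zeta\ge\zeta_0$ and pays at least $\varphi(\zeta)$, which gives the last inequality. □

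Let $F_T$ be the number of deliveries up to $T$ with $\eta=1$.

*Lemma A2*

*Every policy satisfies $\mathbb EF_T\le\lambda\,\mathbb EP_T$.*

**(Proof of Lemma A2)**

Condition on the whole river path and on the history up to a delivery, or up to time 0. Take that moment as the origin. The time $s$ at which the store would run out and the remaining horizon $t$ are now constants.

Let $\tau\le\infty$ be the next order time, and let $\omega$ be the delay. An order requires an observation ring, so

$$\Pr(\tau>v+b)\ge e^{-\lambda b}\Pr(\tau>v)\qquad(v\in\mathbb R,\ b\ge0).$$

Since $\omega$ is independent of $\tau$, the function $G(v)=\Pr(\tau+\omega>v)$ satisfies the same inequality. It is therefore Lipschitz, with $-G'\le\lambda G$ almost everywhere. For $s\le t$ we obtain

$$\Pr(s\le\tau+\omega\le t)\le\lambda\int_s^tG(v)\,\mathrm dv.$$

The probability on the left and the integral on the right are the expected contributions of this cycle to $F_T$ and $P_T$. Both contributions vanish if $s>t$. Summing over the cycles completes the proof. □

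**(Proof of Proposition 1)**

For any policy, put $J_t=\mathbb E[\int_{(t,\infty)}e^{-\delta(s-t)}\mathrm dC_s\mid\mathcal F_t]$. Then $0\le J_t\le(1+\mu k)/\delta$, and Fubini's theorem gives

$$\delta\int_0^T\mathbb EJ_t\,\mathrm dt=\mathbb EC_T+\mathbb EJ_T-\mathbb EJ_0. \tag{15}$$

Run $\pi_\delta$ and an arbitrary competitor with the same river and clocks. Primes denote the quantities of the competitor. Optimality gives $J_t=\Psi(Z_t)$ and $J'_t\ge\Psi(Z'_t)$. With $R_t=\Psi(Z_t)-\Psi(Z'_t)$, it follows that

$$\mathbb EC_T\le\mathbb EC'_T+\delta\,\mathbb E\int_0^TR_t\,\mathrm dt+O(1), \tag{16}$$

where $O(1)$ is bounded in $T$. Apply Lemma A1(c), divide by $T$, and optimize over the competitor. □

**(Proof of the upper bounds in Propositions 2 and 3)**

Assume $\delta k<1$. By Lemma A1(a), $R_t$ can be positive only in the following four cases. We bound the contribution of each to $\delta\,\mathbb E\int_0^TR_t\,\mathrm dt$. Write $C=C^N+C^W$, where $C^W$ is the cost incurred in waiting periods, including the deliveries that end them.

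*Case 1: $w_t=N$ and $X_t=0$.* The time spent in this case is $C^N_T$. By Lemma A1(c), its contribution is at most $\delta\Delta\,\mathbb EC^N_T$.

*Case 2: $w_t=W$.* Consider a waiting period $[\tau,\zeta)$, and condition on $\mathcal F_\tau$. By (14) and Fubini's theorem, its contribution is at most

$$a_1=\mathbb E\int_{(\tau,\zeta]}\bigl(1-e^{-\delta(s-\tau)}\bigr)\mathrm dC_s\le\frac{\delta(k+\mu^{-1})}{\mu+\delta}.$$

On the other hand,

$$a_2=\mathbb E\int_{(\tau,\zeta]}e^{-\delta(s-\tau)}\mathrm dC_s\ge\frac{\mu d}{\mu+\delta}.$$

Thus $a_1\le\varepsilon a_2$, while the expected cost of the period is $a_1+a_2$. Sum over the periods that begin by $T$. The part of a period after $T$ has expected cost at most $L$. The total contribution is therefore at most $\frac{\varepsilon}{1+\varepsilon}\mathbb EC^W_T+O(1)$.

*Case 3: $w_t=N$, $X_t>0$, and $w'_t=W$.* The expected waiting time of the competitor up to $T$ is $\mathbb EN'_T/\mu$. The contribution is at most $\delta L\,\mathbb EN'_T/\mu\le\varepsilon\,\mathbb EC'_T$.

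*Case 4: $w_t=w'_t=N$ and $0<X_t<X'_t$.* Let $e_0=0$, and let $e_1,e_2,\dots$ be the delivery times of $\pi_\delta$, taken to be infinite if they do not occur. For finite $e_j$, let $\sigma_j$ be the first subsequent time at which $\pi_\delta$ orders or its store becomes empty. Put

$$\eta_j=\min\{1,\ y(e_{j+1})-y(e_j)\}.$$

Every time in Case 4 belongs to some $[e_j,\sigma_j)$. At such a time, apply (14) to the policy that follows $\pi_\delta$ until $\sigma_j$ and then orders as soon as possible. This policy pays nothing before $\sigma_j$.

If $\sigma_j$ is a depletion time, its subsequent expected undiscounted cost through the first delivery is $L$, and $\eta_j=1$. If $\sigma_j$ is an order time, its delivery costs $d+c\eta_j$. Its expected depletion time is then $\mu^{-1}\Pr(\eta_j=1\mid\mathcal F_{\sigma_j})$, by lack of memory. In both situations,

$$R_t\le\mathbb E\left[e^{-\delta(\sigma_j-t)}\bigl(d+(c+\ell)\eta_j\bigr)\,\middle|\,\mathcal F_t\right]. \tag{17}$$

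Since $X_{e_j}=1$, the inequality $X_t<X'_t$ forces a delivery to the competitor in $(e_j,t]$. Let $\mathcal J$ be the set of $j$ for which the competitor has a delivery in $(e_j,\sigma_j)\cap[0,T]$. Integrate (17), using the tower property and $\delta\int_{e_j}^{\sigma_j}e^{-\delta(\sigma_j-t)}\mathrm dt\le1$. The contribution of Case 4 is at most

$$\mathbb E\sum_{j\in\mathcal J}\bigl(d+(c+\ell)\eta_j\bigr). \tag{18}$$

We now prove the pathwise packing inequalities

$$\sum_{j\in\mathcal J}\eta_j\le|\mathcal J|\le N'_T,\qquad\sum_{j\in\mathcal J}\eta_j\le V'_T+F'_T+1. \tag{19}$$

The first holds because the time intervals $(e_j,\sigma_j)$ are disjoint. For the second, let $b_1\le\dots\le b_{N'_T}$ be the values of $y$ at the deliveries to the competitor, and let $b_0=0$. Its $i$th delivery supplies $\eta'_i=\min\{1,b_i-b_{i-1}\}$.

The intervals $[y(e_j),y(e_j)+\eta_j]$, $j\in\mathcal J$, have disjoint interiors and lengths at most one. Each contains some $b_i$. Inside $[b_{i-1},b_i]$, they therefore cover a length of at most

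$$\min\{2,\ b_i-b_{i-1}\}\le\eta'_i+\chi_{\{\eta'_i=1\}}.$$

Beyond the last $b_i$, they cover a length of at most one. This proves (19).

Write $\tilde c=\min\{c,(c+\lambda^{-1})/2\}$ and $r=r(\lambda^{-1})\ge1$. Then $c+\ell=(r-1)d+r\tilde c$. By (19), the expression (18) is at most

$$r\,\mathbb E\bigl[dN'_T+\tilde c\,(V'_T+F'_T)\bigr]+O(1).$$

We have $F'_T\le V'_T$, $\tilde c\le c$, and $2\tilde c\le c+\lambda^{-1}$. Hence $\tilde c(V'_T+F'_T)\le cV'_T+\lambda^{-1}F'_T$. By Lemma A2, Case 4 contributes at most $r\,\mathbb EC'_T+O(1)$.

Substituting the four estimates into (16) gives

$$\min\left\{\frac1{1+\varepsilon},\ q(1-\delta k)\right\}\mathbb EC_T\le(1+r+\varepsilon)\,\mathbb EC'_T+O(1).$$

This proves the upper bound in (11). Letting $\delta\to0$ gives the upper bound in (12). □

**Appendix B: Extremal rivers**

**(Proof of the lower bound in Proposition 3)**

Since

$$1+r(\ell)=\max\left\{\frac{L+k}{k},\ \frac{3L+d}{L+d}\right\}, \tag{20}$$

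we construct one family of rivers for each of these ratios.

*Step 1: Construction.* Fix an integer $m\ge4$, and set $n=m^2$ and $h=1/(n+\frac12)$. We first let $\delta\to0$ and afterwards let $m\to\infty$. The notation $o(1)$ refers to the first limit, and "with high probability" means with probability $1-o(1)$. There are three building blocks.

- A *lull* is a regime with zero transport and exit rate $\delta^3$.
- A *pause* is a regime with zero transport and exit rate $\delta^{1/2}$.
- A *flood of size $j$* is a series of $K=\lceil\delta^{-2}\rceil$ regimes, each with exit rate $K/\delta$ and transport rate $jh/\delta$.

Lulls and pauses are called *calm*. With high probability, a calm sojourn is long enough for an order and its delivery. A flood has mean duration $\delta$, so with high probability no clock rings during it. Call a flood *accurate* if the increment of $y$ during it is within $\delta^{1/4}$ of $jh$. By Chebyshev's inequality, a flood is inaccurate with probability $O(\delta^{3/2})$.

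For $j_1+\dots+j_s=n$, a *stage* $(p;j_1,\dots,j_s)$ has the form

$$U_0\xrightarrow{\,1\,}U_1\xrightarrow{\,1\,}A\xrightarrow{\,j_1\,}B_1\xrightarrow{\,j_2\,}\cdots B_{s-1}\xrightarrow{\,j_s\,}\text{next stage}. \tag{21}$$

Here $U_0,U_1$ are lulls, $A$ and the $B_t$ are pauses, and the arrows are floods of the indicated sizes. On leaving $A$, the chain proceeds to the right with probability $p$. Otherwise it returns directly to $U_1$. We call the part to the right of $A$ the *test*.

We use three types of stages:

$$\mathrm T_1=(p_1;\,n-m,1,\dots,1),\qquad\mathrm T_2=(p_2;\,n),\qquad\mathrm T_3=(1;\,m,n-m),$$

$$p_1=\frac{d+c(m+5)h}{d+c(n-m)h},\qquad p_2=\frac{d+c(m+5)h}{L}. \tag{22}$$

Both probabilities are less than one. As $m\to\infty$, $p_1\to d/k$ and $p_2\to d/L$. River I repeats $\mathrm T_1$, and River II alternates $\mathrm T_2$ and $\mathrm T_3$. Both chains are finite and irreducible.

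A *round* is one stage of River I or two stages of River II. The durations of the rounds are independent and identically distributed. Under any policy, the expected cost between two stopping times is at most $1+\mu k$ times their expected distance. By the law of large numbers in $L^1$, we may therefore compare policies through their average expected costs per round.

*Step 2: Decisions of $\pi_\delta$.* If $\pi_\delta$ does not order at a calm non-waiting state, it does not order during that whole sojourn, because the state remains constant. For small $\delta$, we establish three facts.

(i) *In a calm regime $i$, no order is placed when $x\ge v_i+h/4$.* Here $v_i=0$ for a lull, $v_A=nh$, and $v_{B_t}=(j_{t+1}+\dots+j_s)h$.

To see this, consider never ordering. If the intervening floods are accurate, nothing is paid before the end of the current or next lull. Therefore

$$\Phi(i,x)\le\frac1\delta\left(O(\delta^{3/2})+\frac{\delta^3}{\delta^3+\delta}\right)=o(1),\qquad\text{whereas}\quad\hat\Phi(i,x)\ge\frac{\mu d}{\mu+\delta}.$$

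In particular, $\Phi(i,1)=o(1)$ in every calm regime. Lemma A1(c) and the short duration of floods then give $\Psi\le L+o(1)$ at all states.

(ii) *In a lull, an order is placed when $x=0$.* Otherwise $\Phi(i,0)\ge1/(\delta+\delta^3)$, contradicting the preceding bound.

(iii) *In $A$, an order is placed when $1-(m+4)h\le x\le1-3h/4$.*

An order in $A$ is delivered in $A$ with high probability. Since $\Psi$ is uniformly bounded,

$$\hat\Phi(A,x)\le d+c(1-x)+o(1). \tag{23}$$

Suppose that no order is placed. With probability $p$, the test follows. With high probability it is accurate, no clock rings during its first flood, and it ends before time $\delta^{-3/4}/2$. Since $x\le nh-h/4$, the test empties the store unless a delivery occurs. Thus, by time $\delta^{-3/4}$, either a delivery has been paid for after the first flood, or the store has been empty for a time at least $\delta^{-3/4}/2$. The discount factor up to that time is $1-o(1)$. Hence

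$$\Phi(A,x)\ge p\bigl(d+c\min\{1,\ 1-x+j_1h\}\bigr)-o(1). \tag{24}$$

In $\mathrm T_2$, the single flood of the test leaves the store empty and non-waiting with high probability. Lemma A1(c) and $\Delta\to L$ then give $\Phi(A,x)\ge p_2L-o(1)$.

By (22), in each of the three types of stages we obtain $\Phi(A,x)\ge d+c(1-x)+ch-o(1)$. Together with (23), this contradicts (4), and (iii) follows.

*Step 3: Cost of $\pi_\delta$.* The pathwise statements in this step hold with high probability, uniformly in the stated initial conditions. Call a state *standard* if it is non-waiting and $h/4\le X\le3h/4$.

Suppose that a stage is entered, with either waiting status, at

$$X\le3h/4\quad\text{or}\quad X\ge1-(m+1)h. \tag{25}$$

A pending order is delivered in $U_0$. A store with $X\le3h/4$ is either refilled in $U_0$, or emptied by the next flood and refilled in $U_1$ by (ii). In every case, the store reaches $A$ non-waiting and within the range of (iii). It is refilled at this and each later visit to $A$. By (i), no order is placed during the test. The stage thus ends in a standard state, with $X=h/2+o(1)$.

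A stage of type $\mathrm T_1$ or $\mathrm T_2$ ends in the set (25), whatever its initial state. Indeed, if no delivery occurs during the test, the final storage is at most $h/2+o(1)$. Otherwise a delivery occurs after its first flood, and the final storage is at least $1-mh-o(1)$. Consequently, every stage from the fourth onward is entered in a standard state with probability $1-o(1)$, uniformly in its index.

From a standard state, no order is placed in $U_0$, by (i). The store enters $U_1$ empty and non-waiting, and repairing this depletion has mean cost $L$. Each visit to $A$ then costs at least $d$, and the mean number of visits is $1/p$. The laws of the response time and of the number of visits do not depend on $\delta$. The expected cost of the stage is therefore at least $L+d/p-o(1)$. After both limits, the costs per round are at least

$$L+k\quad\text{in River I},\qquad 3L+d\quad\text{in River II}. \tag{26}$$

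*Step 4: Competitors.* Each competitor marks certain calm sojourns. When non-waiting, it orders at the first observation of a marked sojourn, and also whenever it observes an empty store. With high probability, a marked sojourn ends with a full, non-waiting store.

Each depletion spell costs at most $L$ in expectation, including its closing delivery. The number of spells beginning during a flood is at most one plus the number of execution rings in that flood. The latter has mean $O(\delta)$.

*River I.* Keep a counter $\kappa$, initially $n$, and subtract from it the size of each flood. On entering a calm regime, compare $\kappa$ with the size of the flood that may follow. If $\kappa$ is smaller, mark the sojourn and reset $\kappa=n$. Thus $\kappa\ge0$ always.

A mark outside $A$ occurs only at $\kappa=0$, after floods of total size $n$ since the previous reset. Such resets, and complete tests, preserve $\kappa$ modulo $n$. Suppose that $A$ is entered after $g$ floods outside tests since the last mark in $A$, where $1\le g\le m$. Then $\kappa=n-g\ge n-m$, and the sojourn is not marked.

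The mean number of floods outside the test in a stage is $\bar g=1+1/p_1$. The long-run mean number of marks per round is thus at most

$$\frac{n+\bar g}{n}+\frac{\bar g}{m},$$

which tends to one as $m\to\infty$. Each mark costs at most $k$.

Since $1=nh+h/2$, a flood can cause depletion only if the last marked sojourn had no delivery, or one of the at most $n$ floods since then was inaccurate. Conditional on the sequence of visited regimes, this has probability $o(1)$, uniformly. The limiting cost per round is therefore at most $k$.

*River II.* Mark only the pause $B_1$ of $\mathrm T_3$, and count rounds from the exits of this pause. Let $H$ be the number of visits to $A$ in the following stage $\mathrm T_2$.

On $\{H<m\}$, the round proceeds as follows with high probability. The store survives floods of total size $n-m+1+H\le n$. The test of $\mathrm T_2$ then empties it, and it is refilled in the next lull. It reaches $B_1$ with deficit $(m+2)h+o(1)$. The round thus contains one depletion spell and one further delivery of cost $d+c(m+2)h+o(1)$.

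A round contains $H+6$ floods, and $H$ is geometric with a parameter bounded away from zero. Hence the exceptional events, including $\{H\ge m\}$, contribute nothing after both limits. The limiting cost per round is at most $L+d$.

Dividing (26) by these two costs gives (20). If $c\lambda\le1$, then $r(\ell)=r(\lambda^{-1})=L/k$, and (13) follows from (12). □

**Appendix C: Rivers with two regimes**

Throughout this appendix, regime 0 has zero transport and exit rate $a$. A sojourn in regime 1 is called a flood.

**(Proof of the lower bounds in Proposition 2)**

First assume $\delta k<1$. Fix $\theta\in(0,1)$, and give regime 1 the exit rate $1/a$ and transport rate $\theta/a$. Flood volumes are then exponential with mean $\theta$. Let $a\to0$.

For $x>0$, never ordering gives $\Phi(0,x)\le a/(\delta(a+\delta))\to0$. Thus $\pi_\delta$ does not order at $(0,x)$. It does order at $(0,0)$, because Lemma A1 gives $\Phi(0,0)\le\Delta+o(1)<1/(\delta+a)$. Compare it with the policy that orders in regime 0 when $X\le\sqrt\theta$.

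For both policies, deliveries in regime 0 are regeneration times. With probability tending to one, no clock rings during the floods of a cycle, and the order is delivered before another flood begins. The number of floods in a cycle has a geometric tail uniformly in small $a$, since each volume exceeds one with probability $e^{-1/\theta}$. The cost per flood has uniformly bounded second moment, so the cycle means converge. The renewal reward theorem gives

$$\lim_{a\to0}\frac{u_\delta}{a}=\frac{L}{1+1/\theta},\qquad\limsup_{a\to0}\frac{u^*}{a}\le\frac{k+\ell e^{-1/\sqrt\theta}}{1+(1-\sqrt\theta)/\theta}.$$

The denominators are the mean numbers of floods needed to remove the amounts $1$ and $1-\sqrt\theta$. Letting $\theta\to0$ proves $\rho(\delta)\ge L/k$.

Next, take any $\delta>0$ and fix $a>\max\{0,k^{-1}-\delta\}$. Give regime 1 the exit rate $\beta$ and transport rate $\beta^2$, and let $\beta\to\infty$. A flood fails to empty a full store with probability at most $1/\beta$.

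Let $\Phi^0$ be the discounted cost of never ordering. If $x>0$ or $i=1$, then

$$\Phi^0(i,x)-\Phi^0(i,1)\le\beta^{-2}+(\beta\delta)^{-1}<d$$

for large $\beta$. In the remaining case,

$$\Phi^0(0,0)-\Phi^0(0,1)\le(a+\delta)^{-1}+o(1)<k.$$

Every delivery therefore costs strictly more than the reduction it causes in $\Phi^0$. It follows that $\Phi=\Phi^0<\hat\Phi$. Thus $\pi_\delta$ never orders, and $u_\delta=1$.

Ordering whenever the store is observed empty produces depletion spells at a rate of at most $a(1+\mu/\beta)$. Hence $u^*\le aL(1+\mu/\beta)$, and $\rho(\delta)\ge1/(aL)$. Decreasing $a$ to $\max\{0,k^{-1}-\delta\}$ gives the second lower bound in (11) when $\delta k<1$. It gives $\rho(\delta)=\infty$ when $\delta k\ge1$. □

**(Proof of Proposition 4)**

By continuity, choose $0<x_1<x_2<1$ with

$$0<f(x_2)\le f(x_1)<\frac{\delta\mu d}{\mu+\delta}.$$

Give regime 1 exit rate and transport rate equal to one, and let $a\to0$. For $x\ge x_1$, never ordering gives $\Phi(0,x)\le f(x_1)/\delta+o(1)<\hat\Phi(0,x)$. No order is placed at these states.

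Call a sojourn in regime 0 *costly* if it begins non-waiting at a level $x\le x_2$ at which $\pi_\delta$ does not order. Its expected cost is at least $f(x_2)/a$.

Any other sojourn ends, with probability tending to one, non-waiting and with $X>x_2$. With probability bounded below independently of $a$, the next flood then contains no observation and leaves $X\in[x_1,x_2]$. The next sojourn in regime 0 is then costly. The long-run proportion of costly sojourns is thus bounded away from zero, and so is $u_\delta$.

In contrast, ordering in regime 0 whenever $X<1$ has bounded expected cost per flood. Hence $u^*=O(a)$, and the ratio diverges. □
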